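# Showing your hand to see theirs: Pre-commitments as probes in Colonel Blotto games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player who publicly commits forces to a battlefield gives information away. It also receives some, because the opponent must publicly call or fold. How much can that answer be worth? Earlier analyses of this protocol use the General Lotto relaxation, where budgets bind only in expectation. We study the two-player Colonel Blotto game itself, with hard budgets, common battlefield values and ties awarded to the responding player, and we allow successive pre-commitments. Their *gain* is the factor by which they reduce the value that the announcing player loses. Some choice of battlefields gives a gain above one exactly when that player is strictly stronger. Over all games, the supremum of the gain from $k$ pre-commitments is exactly $k+1$. With unlimited pre-commitments and budget ratio $r=m+s$, where $m\ge1$ is an integer and $0<s\le1$, the supremum is $(1-s/2)r$ up to an additive constant. Over games with $n$ battlefields it is $(1+o(1))\,n\ln\ln n/\ln n$.

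## I. Introduction

In the Colonel Blotto game, two players divide fixed budgets among battlefields, and each battlefield goes to the larger force. The game has been solved in special cases, including two battlefields [3] and identical battlefields [4]. Because general solutions are hard to obtain, multi-stage models are usually built on the General Lotto game, in which budgets need only be met on average. See [5] for a survey.

Chandan, Paarporn and Marden [1] introduced one such model. Player $B$ publicly places a force on a battlefield. Player $A$ publicly matches it (*calls*) or gives the battlefield up (*folds*), and a Lotto game is played on the rest. They showed that a weaker $B$ cannot profit one-on-one, but can when $A$ also faces a third player. Paarporn et al. [2, Theorem 2.1] showed that, with common values, a stronger $B$ can profit one-on-one. However, every profitable pre-commitment to a single battlefield must exceed $A$'s entire budget, so that $A$ has no choice to make.

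Such a pre-commitment helps because it imposes a hard budget on an opponent who could otherwise overspend. In the Colonel Blotto game it is useless, since $B$ could place the same force in secret. This leaves a basic question: *can showing one's hand pay off in the Colonel Blotto game itself, and by how much?*

To see why it might, consider a defender who guards $m$ vital sites, each against the attacker's full strength, and has almost nothing left for minor sites. The defender openly places a small force $t$ on a minor site. If the attacker folds, the site has been held cheaply. If the attacker calls, it is known to be weaker by $t$. Every guard can then be reduced by $t$, which frees $mt$ for the other minor sites. The pre-commitment works as a probe.

Other sequential Blotto models have a leader reveal its whole allocation at once [6], [7]. In [8], [9], a Lotto player obtains information through a signal supplied by the model, whereas here the information is extracted by staking forces. Technically, the closest work concerns bidding games. The stake in our Lemma 2 comes from the threshold recursion of Avni, Ibsen-Jensen and Tkadlec [10] for all-pay bidding games. The averaging in Lemma 5 is in the spirit of the random-turn method of Lazarus et al. [11]. To our knowledge, call-or-fold play has not previously been compared with the simultaneous game under hard budgets.

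### Our Contributions:

We assume common battlefield values and that $A$ wins ties. At every budget ratio above one, we find games in which $B$ profits from pre-commitments that $A$ can afford to call. We then determine the largest factor by which $B$ can reduce its loss when one parameter is fixed and the others are free:

- exactly, for a given number of pre-commitments (Theorem 1);
- up to an additive constant, for a given budget ratio (Theorem 2);
- asymptotically, with the leading constant, for a given number of battlefields (Theorem 3).

The upper bounds hold for arbitrary battlefield values and do not require solving the static game. The lower bounds use only two distinct values, one much larger than the other.

## II. Preliminaries: The Static Colonel Blotto Game

Players $A$ and $B$ have budgets $X_A,X_B>0$ and compete over a set $\mathcal B$ of $n$ battlefields with values $v_b>0$. Write $v(S)=\sum_{b\in S}v_b$. A *position* $(y,x,S)$ lists $A$'s remaining budget, $B$'s remaining budget and the remaining battlefields.

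In the static game at $(y,x,S)$, the players simultaneously choose nonnegative allocations with $\sum_b y_b\le y$ and $\sum_b x_b\le x$. Mixed strategies must satisfy these constraints with probability one. As in [1], $A$ wins ties. The *loss* of $B$ is

$$L_0(y,x,S)=\inf_{\text{mixed }\mathbf x}\ \sup_{\mathbf y}\ \mathbb E\sum_{b\in S}v_b\,\mathbf 1\{y_b\ge x_b\}.$$

In the normalization of [1], $B$'s payoff is $v(S)-2L_0$. If a mixed strategy of $A$ earns at least $w$ against every allocation, then $L_0\ge w$.

The loss is unchanged when both budgets are scaled by the same positive factor. It is nonincreasing in $x$ and nondecreasing in $S$. For disjoint $S$ and $S'$, player $B$ can run two strategies side by side, so

$$L_0(y,x+x',S\cup S')\le L_0(y,x,S)+L_0(y,x',S'). \tag{1}$$

In particular, by abandoning a battlefield $b$ or making it unwinnable for $A$,

$$L_0(y,x,S)\le v_b+L_0(y,x,S\setminus b), \tag{2}$$

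$$L_0(y,x,S)\le L_0(y,x-t,S\setminus b)\qquad\text{if } y<t\le x. \tag{3}$$

## III. A Bounded Number of Pre-commitments

Play proceeds for at most $k$ rounds. In each round, $B$ either stops or publicly pre-commits a force $t\in[0,x]$ to a battlefield $b\in S$. Player $A$ then folds, leaving $b$ to $B$, or calls, paying $t$ and winning $b$. Calling requires $t\le y$, and the reply is public. When $B$ stops or the rounds run out, the static game is played at the current position.

The resulting loss is

$$L_k(y,x,S)=\min\Big\{L_0(y,x,S),\ \inf_{b,t}\max\{\ell^{\rm fold},\ell^{\rm call}\}\Big\}, \tag{4}$$

where

$$\ell^{\rm fold}=L_{k-1}(y,x-t,S\setminus b),\qquad \ell^{\rm call}=v_b+L_{k-1}(y-t,x-t,S\setminus b),$$

and $\ell^{\rm call}$ is omitted if $t>y$. The case $k=1$ is the two-player protocol of [1] with hard budgets.

We write $L_*=L_{|S|}$ for the loss with unlimited rounds, and omit the arguments at the initial position $(X_A,X_B,\mathcal B)$. The *gain* is $L_0/L_k$, with $0/0$ read as $1$.

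**Example 1.** Let $X_A=1$ and $X_B=1.8$, with values $(2,2,1)$. In the static game, let $A$ pick one of the two large battlefields at random and split its budget $y$ uniformly at random between it and the small one. This earns

$$\sum_{b=1}^3(1-x_b/y)_+\ \ge\ 3-\frac{x_1+x_2+x_3}{y}. \tag{5}$$

Hence $L_0\ge1.2$.

Now let $B$ pre-commit $0.25$ to the small battlefield. If $A$ calls, it has $0.75$ left, and $B$ holds both large battlefields with $0.775$ each. If $A$ folds, $B$ places $1.025$ and $0.525$ on them in random order. Then $A$ can reach $0.525$ on only one of them, and wins it with probability $1/2$. In both cases the loss is at most $1$, so $L_1\le1$.

**Theorem 1.**

1. *If $X_B\le X_A$, then $L_*=L_0$ for every set of battlefields.*
2. *If $X_B>X_A$, then $L_*<L_0$ for some set of battlefields.*
3. *For each $k\ge1$, every game satisfies $L_0\le(k+1)L_k$. The supremum of $L_0/L_k$ over all budgets and sets of battlefields equals $k+1$.*

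Appendix B contains the proof. Part 1 is the hard-budget counterpart of [1, Theorem 1].

**Remark 1.** The whole gain comes from seeing $A$'s replies. A zero-sum game with compact metric strategy sets and a bounded upper semicontinuous payoff has a value [13], so $A$ can guarantee arbitrarily close to $L_0$ in the static game. If its replies were hidden, $A$ could draw a static allocation $\mathbf y$, call exactly when $y_b\ge t$, and keep this guarantee.

Also, (3) shows that a single pre-commitment with $t>X_A$ is never profitable. Profitable single pre-commitments therefore satisfy $t\le X_A$ here and $t>X_A$ in the Lotto model [2].

**Remark 2.** In [2], one announcement may cover several battlefields, of which $A$ calls any affordable subset. Allowing this in every round does not change $L_*$, since $B$ can make the same pre-commitments one at a time. Part 3 also remains true, as noted in its proof.

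## IV. Unlimited Pre-commitments

With no limit on the rounds, the gain is still limited by $B$'s strength. Let $G(r)$ be the supremum of $L_0/L_*$ over all finite sets of battlefields when $X_B/X_A=r$.

**Theorem 2.** *Let $r=m+s$, where $m\ge1$ is an integer and $0<s\le1$. Then*

$$\Big(1-\frac s2\Big)r\ \le\ G(r)\ \le\ \Big(1-\frac s2\Big)r+12 .$$

The two bounds are proved in Appendices A and C.

Thus $G$ follows a sawtooth. At a large integer $r$ it is about $r/2$, and just above that integer it is about $r$.

The extremal games explain this shape. They have $m$ battlefields that must be fully guarded, and many minor ones of total value $W$. In the static game, only the surplus $s$ defends the minor battlefields, and $B$ loses about $(1-s/2)W$. By probing, $B$ loses only about $W/r$, *however small the surplus is*. This is what it would lose by spreading its entire budget evenly over the minor battlefields, so the guards effectively serve twice.

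Finally, let $\Gamma(n)$ be the supremum of $L_0/L_*$ over all budgets and all sets of $n$ battlefields.

**Theorem 3.** *As $n\to\infty$,*

$$\Gamma(n)=(1+o(1))\,\frac{n\ln\ln n}{\ln n}.$$

The two bounds are proved in Appendices A and D. In the extremal games, the surplus that $B$ needs is controlled by a binomial tail. The number of battlefields lost is about $\ln n/\ln\ln n$, which is also the maximum load when $n$ balls are thrown into $n$ bins.

## V. Conclusion and future work

Under hard budgets, public pre-commitments can reduce the stronger player's loss by an arbitrarily large factor, with no third player and no disagreement about values. We determined the largest factor in terms of the rounds, the budget ratio and the number of battlefields.

These results concern ratios of losses. In the extremal games, the value saved is a small share of the total, and the largest share that can be saved remains open. We have not optimized the constant $12$, and we do not know whether $G(r)\le r$ for every $r>1$. It would also be natural to let both players probe.

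## Appendix

Throughout, we normalize $X_A=1$ and $X_B=r$. The random variable $U$ is uniform on $[0,1]$.

### A. Games with a Large Gain

Consider $m\ge1$ *strongholds* of value $M$ and $N$ *outposts* of value $1$.

**Lemma 1.** *Let $r=m+s$ with $0<s\le1$. Suppose that either $Ns\le1$ and $w=N$, or $N$ is even and $w=(1-s/2)N$. Then $L_0\ge wM/(M+mw)$.*

*Proof.* First suppose that $B$ places less than $s$ on the outposts in total. We give an attack on the outposts that earns at least $w$. In the first case, $A$ puts $1/N$ on each outpost and wins them all. In the second, it puts $2U/N$ on half of them and $2(1-U)/N$ on the others, and earns at least $\sum_b(1-Nx_b/2)\ge w$.

Let $q=mw/(M+mw)$. With probability $1-q$, player $A$ uses this attack. With probability $q$, it sends everything to a uniformly random stronghold. If some stronghold has $x_b\le1$, then $A$ earns at least $qM/m$. Otherwise the outposts hold less than $s$, and $A$ earns at least $(1-q)w$. Both quantities equal $wM/(M+mw)$. ∎

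Fix a real $\mu\ge m$. For integers $N,j\ge0$, let $Z_N$ be binomial with parameters $N$ and $1/\mu$, and put

$$\sigma(N,j)=\mu\,\mathbb E(Z_N-j)_+ .$$

**Lemma 2.** *If $y>0$ and $x/y>\mu+\sigma(N,j)$, then $B$ can keep every stronghold and lose at most $j$ outposts, using at most $(N-1)_+$ pre-commitments.*

*Proof.* Scale so that $y=1$, and induct on $N$. If $j=0$, then $x>m+N$, and $B$ puts more than $1$ on every battlefield. If $j\ge N$, it puts more than $1$ on every stronghold. Neither case needs a pre-commitment.

Otherwise $1\le j<N$. Set

$$\rho_f=\mu+\sigma(N-1,j),\qquad \rho_c=\mu+\sigma(N-1,j-1),$$

so that $\rho_c\ge\rho_f\ge\mu$. Player $B$ pre-commits $t=(\rho_c-\rho_f)/\rho_c\in[0,1)$ to an outpost. Conditioning on one binomial trial gives

$$x>\mu+\sigma(N,j)=\rho_f+\frac{\rho_c-\rho_f}{\mu}\ge\rho_f+t .$$

Hence $x-t>\rho_f=\rho_c(1-t)$. The induction hypothesis applies with $(N-1,j)$ after a fold, and with $(N-1,j-1)$ after a call. ∎

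For integers $z\ge0$ we have $(z-j)_+\le\binom z{j+1}$. Therefore, for $j\ge1$,

$$\sigma(N,j)\le\binom N{j+1}\mu^{-j}\le N\Big(\frac{eN}{j\mu}\Big)^j. \tag{6}$$

*Lower bound in Theorem 1, part 3.* Take $N=k+1$, $s=1/N$, $j=1$ and $\mu=m>N\binom N2$. By (6), $\sigma(N,1)<s$, so $L_k\le1$ at $r=m+s$. By Lemma 1, $\liminf_{M\to\infty}L_0\ge k+1$. ∎

*Lower bound in Theorem 2.* Fix $\mu\in[m,r)$. Let $N\to\infty$ through even integers, with $M=N^2$ and $j=\lceil N/\mu+N^{2/3}\rceil$. Hoeffding's inequality gives $\sigma(N,j)\le\mu Ne^{-2N^{1/3}}$, which is eventually below $r-\mu$. Thus $L_*\le j$, while Lemma 1 gives $L_0\ge(1-o(1))(1-s/2)N$. It follows that $G(r)\ge(1-s/2)\mu$. Now let $\mu\uparrow r$. ∎

*Lower bound in Theorem 3.* Fix $\varepsilon\in(0,1/2)$. Take $N=2\lfloor(1-\varepsilon)n/2\rfloor$, $\mu=m=n-N\ge\varepsilon n$, $s=\varepsilon$ and $M=n^3$. Let $j=\lceil(1+\varepsilon)\ln n/\ln\ln n\rceil$. By (6),

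$$\sigma(N,j)\le n\Big(\frac e{\varepsilon j}\Big)^j=n^{-\varepsilon+o(1)}<s$$

for large $n$. So at $r=m+s$ we have $L_*\le j$, while Lemma 1 gives $L_0\ge(1-o(1))(1-\varepsilon/2)(1-\varepsilon)n$. Since $\varepsilon$ is arbitrary, the bound follows. ∎

### B. Proof of Theorem 1

*Part 1.* We show by induction on $k$ that $L_k=L_0$ at every position with $x\le y$. Player $A$ can call any pre-commitment $(b,t)$, and

$$\ell^{\rm call}=v_b+L_0(y-t,x-t,S\setminus b)\ge v_b+L_0(y,x,S\setminus b)\ge L_0(y,x,S).$$

The equality is the induction hypothesis, and the last inequality is (2). For the middle inequality, either $t=x$ and $B$ loses everything that remains, or $t<x$ and $(x-t)/(y-t)\le x/y$.

*Part 2.* The lower bound $(1-s/2)r$ from Appendix A exceeds $1$ for every $r>1$ except $r=2$. For $r=2$, take the values $(2,2,1,1/6)$.

Let $B$ pre-commit $0.2$ to the fourth battlefield. A fold leads to Example 1, with loss at most $1$. After a call, $A$ has $0.8$ and $B$ has $1.8$. Player $B$ puts $0.82$ on a random large battlefield, $0.98U$ on the other, and $0.98(1-U)$ on the third battlefield. Then $A$ earns at most $y_b/0.98$ on each of these three, so the loss is at most $1/6+0.8/0.98<1$. Hence $L_2\le1$.

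In the static game, let $A$ mix two strategies.

- With probability $4/5$, it plays as in Example 1. By (5), this earns at least $1+x_4$.
- With probability $1/5$, it puts $1/21$ on the fourth battlefield and plays as in Example 1 with $y=20/21$. This earns at least $9/10$, plus $1/6$ if $x_4\le1/21$.

The mixture earns at least $\frac45+\frac15\cdot\frac{16}{15}$ if $x_4\le1/21$, and at least $\frac45\cdot\frac{22}{21}+\frac15\cdot\frac9{10}$ otherwise. Both exceed $1.01$, so $L_0>L_2$.

*Part 3.* Sharpness was shown in Appendix A. We prove the inequality at every position by induction on $k$, the case $k=0$ being trivial. Fix a pre-commitment $(b,t)$, and let $\lambda$ be the corresponding maximum in (4). By induction,

$$L_0(y,x-t,S\setminus b)\le k\,\ell^{\rm fold}\le k\lambda.$$

If $t>y$, then (3) gives $L_0(y,x,S)\le k\lambda$. If $t\le y$, then $v_b\le\ell^{\rm call}\le\lambda$, so (2) and monotonicity in $x$ give $L_0(y,x,S)\le(k+1)\lambda$. Taking the infimum in (4) proves the claim.

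For the announcements of Remark 2, every affordable subset of the announced battlefields is worth at most $\lambda$. The announced forces, used as a static allocation, therefore lose at most $\lambda$ there. Combining this with the position after $A$ folds everywhere, by (1), gives the same bound. ∎

### C. The Upper Bound in Theorem 2

Dividing all values by an arbitrary number larger than $L_*$, it suffices to prove that

$$L_*<1\quad\Longrightarrow\quad L_0\le(1-s/2)r+12 .$$

Call a battlefield *heavy* if $v_b>2$, and *light* otherwise. Define

$$W(S)=\sum_{b\in S\text{ light}}v_b,\qquad R(S)=\sum_{b\in S\text{ heavy}}\Big(1-\frac1{v_b}\Big).$$

The *slack* of a position is $x-R(S)y$. We first bound the light value in terms of the slack (Lemmas 3–5), and then use the slack to build a static defense (Lemma 6).

We repeatedly use one consequence of (4). If $L_*(y,x,S)<\lambda$, then either $L_0(y,x,S)<\lambda$, or some pre-commitment has loss below $\lambda$ after every available reply. When $\lambda\le1$, such a pre-commitment to a heavy battlefield must have $t>y$.

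**Lemma 3.** *If $y>0$ and $L_0(y,x,S)<1$, then $W(S)\le\frac32+\frac92\big(x/y-R(S)\big)$.*

*Proof.* Scale so that $y=1$, and fix a mixed strategy of $B$ with loss below $1$. Take a nonempty group $T\subseteq S$ of value $g$, and let $A$ place $v_b/g$ on each $b\in T$. It fails at $b$ only if $v_b<gx_b$, so it earns at least $g-g\sum_{b\in T}\mathbb Ex_b$. Therefore

$$\sum_{b\in T}\mathbb Ex_b\ge1-1/g. \tag{7}$$

Make each heavy battlefield a group by itself. Arrange the light battlefields into groups with values in $[3/2,3]$, leaving over a total value below $3/2$. To do so, let those worth at least $3/2$ stand alone and collect the others greedily. On this interval, $1-1/g\ge2g/9$. Summing (7) over all groups gives $x\ge R(S)+\frac29\big(W(S)-\frac32\big)$. ∎

**Lemma 4.** *If $y>0$ and $L_*(y,x,S)<1$, then $R(S)\le(\lceil x/y\rceil-1)_+$. In particular, the slack is nonnegative.*

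*Proof.* Let $H$ be the set of heavy battlefields in $S$. We first show that $L_0(y,x,H)<1$, by induction on $|S|$. This is immediate if $L_0(y,x,S)<1$. Otherwise, take a pre-commitment $(b,t)$ with loss below $1$. The induction hypothesis after a fold gives $L_0(y,x-t,H\setminus b)<1$. If $b$ is light, use monotonicity in $x$. If $b$ is heavy, then $t>y$ and (3) applies.

Now fix a mixed strategy on $H$ with loss below $1$. Since $A$ could send everything to any one $b\in H$, we have $\Pr(x_b>y)\ge1-1/v_b$. At most $(\lceil x/y\rceil-1)_+$ coordinates of an allocation can exceed $y$. Summing over $H$ finishes the proof. ∎

The next lemma extends Lemma 3 to any sequence of pre-commitments. Put

$$\Phi(S)=W(S)+\tfrac92R(S)-\tfrac32 .$$

**Lemma 5.** *If $L_*(y,x,S)<\lambda\le1$, then $y\,\Phi(S)\le x\big(\lambda+\frac92\big)$.*

*Proof.* Induct on $|S|$. The claim is trivial if $y=0$, and follows from Lemma 3 if $L_0(y,x,S)<\lambda$. The latter covers $S=\emptyset$ and, by part 1 of Theorem 1, all positions with $x\le y$. So assume $x>y>0$, and take a pre-commitment $(b,t)$ with loss below $\lambda$. Write $c=\lambda+\frac92$.

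Suppose that $t>y$. Removing one battlefield lowers $\Phi$ by at most $9/2$. The induction hypothesis after the fold then gives

$$y\,\Phi(S)\le(x-t)c+\tfrac92y\le xc .$$

Suppose that $t\le y$. Then $b$ is light, and $\Phi(S\setminus b)=\Phi(S)-v_b$. The remaining loss is below $\lambda$ after a fold and below $\lambda-v_b$ after a call. By induction,

$$y\,(\Phi(S)-v_b)\le(x-t)\,c,$$

$$(y-t)(\Phi(S)-v_b)\le(x-t)(c-v_b).$$

Let $\gamma=y/x\in(0,1)$, and average these inequalities with weights $1-\gamma$ and $\gamma$. Since $y-\gamma t=\gamma(x-t)$ and $x-t>0$, we obtain

$$\gamma(\Phi(S)-v_b)\le c-\gamma v_b .$$

This is $y\,\Phi(S)\le xc$. ∎

The static defenses below combine uniform marginals proportional to value, as in [3], with systematic sampling [12].

**Lemma 6.** *Let $H$ consist of $h$ heavy battlefields, and let $d=\sum_{b\in H}1/v_b$. Let $P$ consist of light battlefields of total value $W$. Then:*

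*(a) $L_0(1,x,H)\le2$ for every $x>h-\lfloor d\rfloor$;*

*(b) $L_0(1,i,P)\le W/(2i)+2$ for every integer $i\ge1$;*

*(c) $L_0(1,u,P)\le(1-u/2)W+3$ for every $0<u\le1$.*

*Proof.* (a) Partition $[0,2d)$ into half-open intervals of lengths $2/v_b<1$, one for each $b\in H$. Shift the integer lattice by a uniform random amount, independent of $U$. Select the battlefields whose intervals contain a lattice point. Battlefield $b$ is selected with probability $2/v_b$, and at least $\lfloor2d\rfloor$ battlefields are selected.

Form $\lfloor d\rfloor$ disjoint pairs of selected battlefields, and give the members of each pair $U$ and $1-U$. Give every other battlefield slightly more than $1$. This is feasible because $x>h-\lfloor d\rfloor$. Player $A$ wins $b$ with probability at most $2y_b/v_b$, so it earns at most $2$.

(b) Split $P$ into $2i$ possibly empty groups whose values differ by at most $2$, by always adding the next battlefield to a least valuable group. Give $U$ to each of $i$ groups and $1-U$ to each of the others. Within a group, spread this amount in proportion to value.

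In a group of value $g$, the force $x_b$ is uniform on $[0,v_b/g]$, so $A$ earns at most $gy_b$ on $b$. The claim follows because $g\le W/(2i)+2$ for every group.

(c) Start from the allocation in (b) with $i=1$. Each of the two groups has value at least $W/2-1$. Lay out a nonempty group $T$ of value $g$ as arcs of lengths $v_b$ on a circle of circumference $g$. Choose a uniformly rotated window of length $ug$, independent of $U$. Keep the force on battlefields that lie wholly inside the window, and remove it from the others. The total force is now at most $uU+u(1-U)=u$.

Each $b\in T$ keeps its force with probability at least $(ug-2)_+/g$. If it does, $B$ wins it with probability $(1-gy_b/v_b)_+$. So $B$ wins an expected value of at least

$$(ug-2)_+\Big(1-\sum_{b\in T}y_b\Big)$$

in $T$. This also holds for an empty group. The second factors for the two groups are nonnegative and sum to at least $1$. Hence $B$ wins at least $u(W/2-1)-2\ge uW/2-3$. ∎

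*Completion of the proof.* Assume $L_*<1$. Let $H$ and $P$ be the heavy and light battlefields of $\mathcal B$, with $h$, $d$ and $W$ as in Lemma 6. Then $R(\mathcal B)=h-d$. By Lemma 4,

$$\delta:=m-R(\mathcal B)\ge0 .$$

The initial slack is $s+\delta$. Lemma 5 with $\lambda=1$ gives

$$W\le r+\tfrac32+\tfrac92(s+\delta). \tag{8}$$

Let $i=\lfloor\delta\rfloor$, so that $h-\lfloor d\rfloor=m-i$. By (1) and Lemma 6(a),

$$L_0\le2+L_0(1,i+u,P)\qquad\text{for every }0<u<s. \tag{9}$$

If $i=0$, then (8) gives $W\le r+6+\frac92s$. Apply Lemma 6(c) in (9) and let $u\uparrow s$. Since $(1-s/2)(6+\frac92s)\le\frac{25}4$, we obtain

$$L_0\le5+(1-s/2)W\le(1-s/2)r+\tfrac{45}4 .$$

If $i\ge1$, then (9) and Lemma 6(b) give

$$L_0\le4+\frac W{2i}. \tag{10}$$

Since $s+\delta<i+2$, inequality (8) gives $W\le r+15i$. Therefore $L_0\le r/2+\frac{23}2\le(1-s/2)r+12$. ∎

### D. The Upper Bound in Theorem 3

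By part 1 of Theorem 1, we may assume $r>1$. Keep the normalization $L_*<1$ and the notation of Appendix C. Let $D=1+s+\delta$, which exceeds the initial slack by one. For an integer $j\ge1$, let $n_j$ be the number of light battlefields worth at least $1/j$.

**Lemma 7.** *For every $j\ge1$, we have $n_j\le24\,j\,n\,(D/n)^{1/j}$.*

*Proof.* Call these $n_j$ battlefields *marked*, and let $a=\lfloor n_j/(2j)\rfloor$. We have $n_j<2j(a+1)$ and $n(D/n)^{1/j}\ge1$, so it suffices to show that $a\le11n(D/n)^{1/j}$.

Suppose not. Then $1\le a\le n$ and $a^j>11^jDn^{j-1}\ge11jDn^{j-1}$. The numbers $D_p=D(n/a)^p$ therefore satisfy

$$1\le D_0\le\dots\le D_{j-1}<\frac a{11j}. \tag{11}$$

By (4), $B$ has a strategy under which the value already lost, plus $L_*$ of the current position, always stays below $1$. This strategy stops only at a position with $L_0<1$.

Let $A$ reply as follows. Having called $p<j$ times, it calls exactly when the battlefield is marked and $t\le D_p/a$. By (11), even $j$ such calls cost less than $1/11$ in total. They are therefore affordable, and $y\ge1/2$ throughout. A $j$-th call would bring $B$'s loss to at least $1$, so $B$ stops after at most $j-1$ calls.

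We now follow the slack, which is nonnegative throughout by Lemma 4.

- A fold on a light battlefield lowers it by $t$.
- A fold on a heavy battlefield also lowers it, because there $t>y$.
- A call changes it by $(R(S)-1)t\le(n-a)t$, because at most $n-a$ battlefields are heavy.

Since $D_p+(n-a)D_p/a=D_{p+1}$, the slack is at most $D_p$ whenever exactly $p$ calls have been made. During that period, each fold on a marked battlefield lowers the slack by more than $D_p/a$, so there are at most $a-1$ such folds.

Counting the calls as well, fewer than $ja$ marked battlefields are removed before $B$ stops. At least $ja$ remain, and they are worth at least $a$ in total. Lemma 3 at the final position, together with (11), gives

$$a\le\tfrac32+9D_{j-1}\le\tfrac{21}2D_{j-1}<a,$$

a contradiction. ∎

*Completion of the proof.* We must show that $L_0\le(1+o(1))\,n\ln\ln n/\ln n$, uniformly over the games considered. We may assume $L_0\ge n/\ln n$.

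Since $W\le2n$, either $i=0$ or (10) gives $L_0\le4+n/i$. For large $n$ it follows that $i\le2\ln n$, and hence

$$\theta:=\frac Dn\le\frac{3\ln n}{n}<1 .$$

For any integer $J\ge2$, every $v\in(0,2]$ satisfies

$$v\le\frac1J+\mathbf 1\{v\ge1\}+\sum_{j=2}^J\frac{\mathbf 1\{v\ge1/j\}}{j(j-1)} .$$

Summing over the light battlefields and applying Lemma 7,

$$W\le\frac nJ+n_1+\sum_{j=2}^J\frac{n_j}{j(j-1)}\le\frac nJ+24\,n\,\theta^{1/J}(2+\ln J).$$

Fix $\varepsilon\in(0,1)$ and take $J=\lfloor(1-\varepsilon)\ln n/\ln\ln n\rfloor$. Then $\theta^{1/J}=O\big((\ln n)^{-1/(1-\varepsilon)}\big)$, so the last term is $o(n/\ln n)$. Finally, (9) gives

$$L_0\le2+W\le\frac{1+o(1)}{1-\varepsilon}\cdot\frac{n\ln\ln n}{\ln n}.$$

Since $\varepsilon$ is arbitrary, the upper bound follows. ∎
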